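# LINEAR DISCRIMINATION OF POSITION-SPECIFIC SIGNALS USING OCCURRENCES OF WORDS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that two classes of character sequences of length $d$ follow the same Markov model except at a few adjacent sites. We ask how well the best linear function of the occurrences of $k$-words can tell them apart. Under a non-degeneracy condition, we determine its advantage over guessing up to constant factors, uniformly in $d$, $k$ and the position of the signal. Apart from a term due to the initial and final $(k-1)$-words alone, the advantage is of order $d^{-1/2}+k/(d\sqrt a)$, where $a$ is the distance from the signal to the nearer of those two words. For a signal in the interior of the sequence, a linear classifier therefore needs words of length proportional to $d$, although a nonlinear function of the same counts is asymptotically Bayes with words of length $O(\log d)$. For such a signal we also find the exact asymptotic misclassification probability for all $k=o(d)$, and it does not depend on $k$. No condition is placed on the coefficients of the classifier.

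*Key words and phrases:* Chaining, concentration function, Markov model, misclassification probability, splice site, word frequency.

## 1. Introduction

In many classification problems for character sequences, the position of a pattern matters as much as its presence. Splice sites are an example, since a few characteristic nucleotides occur at fixed places relative to the junction. Dutta, Chaudhuri, and Ghosh (2014) studied classifiers that are linear in the occurrences of words, with the word length chosen by cross-validation. These did well on most of their data sets. On the Splice Junction data, however, the best of them had misclassification rate 0.2395, against 0.0723 for a nearest neighbor rule. Those authors suggested that the word frequencies fail to extract enough information there.

One might hope that longer words would help. Counts of words of logarithmic length determine a random sequence with high probability, so they lose almost no information. The question is whether a *linear* function of the counts can recover positional information, and how long the words must be for this. We answer it for Markov sequences.

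Let $S$ be a finite set with at least two letters. For $\mathbf x\in S^d$, let $\mathbf T_{\mathbf x}(k)$ consist of the indicators of the initial $(k-1)$-word and the frequencies of all $k$-words. The linear functions of $\mathbf T_{\mathbf x}(k)$ form the class $\mathcal L_k$ of functions
$$F(\mathbf x)=g(x_1,\ldots,x_{k-1})+\sum_{l=1}^{d-k+1}f(x_l,\ldots,x_{l+k-1}),$$
with $f$ and $g$ arbitrary. The associated classifier chooses the first class when $F(\mathbf x)\ge0$. We take equal priors. Following Dutta, Chaudhuri, and Ghosh (2014), we write $\Delta^{\mathcal L}(k)$ for the least misclassification probability over $\mathcal L_k$, and $\Delta_B$ for the Bayes risk. The *advantage* of the best linear classifier is
$$A(k)=1-2\Delta^{\mathcal L}(k).$$

Let $P$, with expectation $E$, be the law of a stationary Markov chain $(X_i)_{i\in\mathbb Z}$ on $S$ of order $\kappa\ge0$ with positive transition probabilities. Fix $w>\kappa$. The distribution $G_j$ of the $j$th class $(j=1,2)$ has density $\phi_j(x_t,\ldots,x_{t+w-1})$ with respect to the law of $(X_1,\ldots,X_d)$. We call the sites $t,\ldots,t+w-1$ the *signal*. This model covers motifs planted in an i.i.d. sequence, and Markov chains whose transition probabilities are altered at a few adjacent sites.

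Put $\psi=\phi_1-\phi_2$ and $\psi_l=\psi(X_l,\ldots,X_{l+w-1})$. Then $E\psi_l=0$ and
$$A(k)=\max_{F\in\mathcal L_k}E[\psi_tI(F\ge0)].\tag{1.1}$$
Let $\sigma^2=\sum_{l\in\mathbb Z}E\psi_0\psi_l$. Throughout, $c,C>0$ and $\rho\in(0,1)$ denote constants that may change from line to line. Unless stated otherwise, they depend only on $P$, $\phi_1$ and $\phi_2$.

In Section 2, we find the order of $A(k)$. In Section 3, we find its exact asymptotic value when $k=o(d)$. Section 4 gives some examples, and Section 5 has concluding remarks. The theorems are proved in the Appendix.

## 2. The Best Linear Classifier for a Given Word Length

The classes $\mathcal L_k$ contain the constants and increase with $k$. If we take $f(m_1,\ldots,m_k)=g(m_2,\ldots,m_k)-g(m_1,\ldots,m_{k-1})$, the sum defining $F$ telescopes. This gives the following.

**Fact 1:** *$\mathcal L_k$ contains every function of the final $(k-1)$-word. Hence it is invariant under reversal of the sequence.*

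If the $(k-1)$-words of $\mathbf x$ are distinct, one recovers $\mathbf x$ from $\mathbf T_{\mathbf x}(k)$ by extending the initial word one letter at a time. Let $p_*<1$ be the largest transition probability. The $h$-words at two different positions agree with $P$-probability at most $p_*^h$, because each letter of the later word must equal a specified earlier letter. This gives a simple form of a well-known result on sequencing by hybridization (see Dyer, Frieze, and Suen (1994); Arratia et al. (1996)).

**Fact 2:** *If $k\ge1+3\log d/\log(1/p_*)$, some function of $\mathbf T_{\mathbf x}(k)$ has misclassification probability at most $\Delta_B+C/d$.*

When the signal lies inside the initial or the final $(k-1)$-word, we have $\Delta^{\mathcal L}(k)=\Delta_B$. We study the case where it meets neither of them, that is,
$$a:=\min\{t-k+1,\ d-k-t-w+3\}\ge1.$$
Consider the total variation distance between the laws of the initial $(k-1)$-word under $G_1$ and $G_2$, and the corresponding distance for the final $(k-1)$-word. Let $\eta$ be the larger of the two. Then $\eta\le C\rho^a$, and $\eta=0$ when $\kappa=0$.

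**Theorem 1.** *Suppose that $\sigma>0$. For all $d$, $t$ and $k\ge w$ with $a\ge1$,*
$$c\Big(\frac1{\sqrt d}+\frac{k}{d\sqrt a}+\eta\Big)\le A(k)\le C\Big(\frac1{\sqrt d}+\frac{k}{d\sqrt a}+\eta\Big).$$
*The upper bound also holds when $\sigma=0$.*

If $t/d$ stays away from 0 and 1, the theorem says that $A(k)$ is of order $a^{-1/2}$. A linear classifier then has a non-vanishing advantage only if its words reach from an end of the sequence to within a bounded distance of the signal. This word length is exponentially larger than the one in Fact 2.

The first term is attained by counting $w$-words, and the third by looking at one end of the sequence. The second term comes from coefficients of very different magnitudes. Each word receives a priority, and the word of highest priority casts the deciding vote. With probability of order $k/d$, that word overlaps the initial word enough for $g$ to redirect its vote to a stretch of $O(a)$ letters containing the signal. The use of rapidly growing weights goes back to the stratification method of Minsky and Papert (1969), and random priorities underlie the minimizers of Schleimer, Wilkerson, and Aiken (2003) and Roberts et al. (2004). The upper bound shows that no choice of coefficients improves on these three devices by more than a constant factor.

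Linear classifiers on word counts are also known through the spectrum kernel of Leslie, Eskin, and Noble (2002). Their insensitivity to position is familiar in practice, and position-dependent kernels are used for that reason (see, e.g., Meinicke et al. (2004); Sonnenburg et al. (2007)). We know of no earlier bound on their accuracy that allows arbitrary coefficients and long words. Impossibility results based on loss of information, such as that of Fan, Legried, and Roch (2020) for phylogenies and fixed $k$, cannot apply in view of Fact 2.

The closest known bound is that a Boolean function invariant under cyclic shifts has correlation at most $d^{-1/2}$ with each coordinate (see O'Donnell (2014)). Members of $\mathcal L_k$ have no such symmetry, and the second term in Theorem 1 shows that this bound fails for them. Our proof shifts the sequence instead. This produces a sum of threshold functions whose thresholds depend on earlier letters. Such sums can be of linear size, though added noise can make them small (see Rakhlin, Sridharan, and Tewari (2011)). Here the only noise comes from a distant part of the sequence, and its law depends on the arbitrary function $f$. We control it at all scales by chaining, together with a Fourier argument of the kind used in inverse Littlewood–Offord theory (see Halász (1977); Nguyen and Vu (2011)).

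## 3. Words of Sublinear Length

We first consider two classes that differ *only* in the position of the signal.

**Theorem 2.** *Let $0<\tau<1/2$, and let $G_1$ and $G_2$ have densities $\phi(x_t,\ldots,x_{t+w-1})$ and $\phi(x_{t'},\ldots,x_{t'+w-1})$, where $t,t'\in[\tau d,(1-\tau)d]$. Let $k\ge w$ and $k_+=k+\log d$. There is a constant $C$, depending only on $P$, $\phi$ and $\tau$, such that*
$$A(k)\le \frac{C}{d}\sqrt{k_+\log(d/k_+)}\qquad\text{whenever }k_+\le d/C.$$

This bound is $o(d^{-1/2})$ when $k=o(d)$. So, to first order, a linear classifier responds to a signal in the same way wherever it is placed in the interior. Averaging over positions then identifies the best classifier in the model of Section 1.

**Theorem 3.** *In the model of Section 1, suppose that $\sigma>0$, that $t/d$ converges to a point of $(0,1)$ as $d\to\infty$, and that $w\le k=k(d)\le d$. Then*
$$\Delta^{\mathcal L}(k)=\frac12-\frac{\sigma+o(1)}{\sqrt{8\pi d}}$$
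*if and only if $k/d\to0$.*

Thus, passing from words of length $w$ to words of any length $o(d)$ does not improve even the leading constant.

## 4. Some Examples

Consider an idealized splice site. The background is i.i.d. uniform on {A, C, G, T}, the first class has GT at the two middle sites, and the second class is pure background. Here $\psi=16\,I(\mathrm{GT})-1$, $\sigma^2=13$ and $\Delta_B=1/32$. For $2\le k=o(d)$, Theorem 3 gives $\Delta^{\mathcal L}(k)=1/2-(1+o(1))\sqrt{13/(8\pi d)}$.

Next, suppose that both classes use the transition probabilities $p$ of the background except at one step, where they use $p_1\neq p_2$. Then $w=\kappa+1$ and $\psi=(p_1-p_2)/p$. The $\psi_l$ are martingale differences, so $\sigma^2=E\psi_0^2>0$. Dutta, Chaudhuri, and Ghosh (2014) observed that the Bayes rule is linear in short words when the transition probabilities are stationary. Theorem 1 shows that a failure of stationarity at one interior site can raise the required word length to order $d$.

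The quantity $\Delta^{\mathcal L}(\bar k)$ is a lower bound for the misclassification probability of any linear classifier with word length at most $\bar k$, however it is trained. Our bounds therefore apply to regression depth, distance weighted discrimination and linear support vector machines, with cross-validation and any sample size.

They also apply to a stride-one convolutional network with receptive field $k$, zero padding, global average pooling and a linear output unit, since it computes a member of $\mathcal L_k$ whatever its depth and width. Kayhan and van Gemert (2020) found experimentally that convolutional networks use the boundary of the input to learn absolute position. For these networks and our model, Theorem 1 gives the largest order of accuracy that this effect permits.

## 5. Concluding Remarks

In our model, the weakness of word counts for position-specific signals is due to linearity. The counts retain the signal from length $O(\log d)$ onwards, but for an interior signal a linear rule gains nothing to first order until the length is of order $d$. We have not determined the constant that replaces $\sigma$ in Theorem 3 when $k/d$ has a positive limit, nor the exact order of $A(k)$ when $\sigma=0$. We do not claim that the rate in Theorem 2 is optimal.

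## Appendix: Proofs and Mathematical Details

### A.1. Window sums of independent variables

All constants in this subsection are absolute. Let $(U_i)_{i\in\mathbb Z}$ be i.i.d. A *window sum of range $k$* is
$$F=g(U_1,\ldots,U_{k-1})+\sum_{l=1}^{d-k+1}Y_l,\qquad Y_l=f(U_l,\ldots,U_{l+k-1}),$$
with $f$ and $g$ bounded and integer-valued. Let $\varepsilon_i=\varepsilon(U_{i-k+1},\ldots,U_i)$ satisfy $|\varepsilon_i|\le1$ and $E[\varepsilon_i\mid U_l,\ l<i]=0$. Put
$$c_t=E[\varepsilon_tI(F\ge0)].$$

A *block* is a set of $k$ consecutive sites, and a *triple* is three consecutive blocks. Let $D$ be the change in the sum of the $Y_l$ whose windows meet a block, when the variables in that block are replaced by independent copies. Define
$$\chi(\xi)=1-E\cos\xi D,\qquad q_n(\lambda)=\frac\lambda2\int_{-1/\lambda}^{1/\lambda}e^{-n\chi(\xi)/2}\,d\xi .$$

**Lemma 1.** *Let $e_1,\ldots,e_N$ be martingale differences bounded by 1. Let $u_i=R_i-R_i'$, where $R_i,R_i':\mathbb R\to[0,1]$ are non-random and nondecreasing, and suppose that $|u_i|\le\delta\le1$. Then*
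$$E\sup_y\Big|\sum_ie_iu_i(y)\Big|^2\le CN\delta^2\log(e/\delta).$$

**Proof.** Put $v=N^{-1}\sum_i(R_i+R_i')\in[0,2]$. By monotonicity, $N^{-1}\sum_i|u_i(y)-u_i(y')|^2\le2|v(y)-v(y')|$. So, in the normalized Euclidean metric, the vectors $(u_i(y))_i$ together with 0 form a set of diameter at most $2\delta$ and covering number at most $C/x^2$ at radius $x\le2$.

By the Azuma–Hoeffding inequality, $N^{-1/2}\sum_ie_iu_i$ has sub-Gaussian increments in this metric. The $L^2$ norm of the supremum of such a process is at most a constant times its entropy integral (van der Vaart and Wellner (1996), Corollary 2.2.5). That integral is at most $\int_0^{2\delta}\{\log(C/x^2)\}^{1/2}dx\le C\delta\{\log(e/\delta)\}^{1/2}$. ∎

**Lemma 2.** *Take $n$ disjoint triples, and let $W_m$ be the sum of the $Y_l$ whose windows meet the middle block of the $m$th triple. Let $V=V_0+W_1+\cdots+W_n$, where $V_0$ does not involve the middle blocks. Given the variables outside the triples, $V$ falls in any interval of length $\lambda>0$ with probability at most $Cq_n(\lambda)$. Moreover, $0\le\chi\le1$ and $E[q_n(|D|);D\ne0]\le Cn^{-1/2}$.*

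**Proof.** Let $Z_m$ be the conditional characteristic function of $W_m$ at $\xi$, given the two outer blocks of its triple. Then $E|Z_m|^2=E\cos\xi D$. Hence $0\le\chi\le1$ and $E|Z_m|\le e^{-\chi(\xi)/2}$. The $Z_m$ are independent, so the conditional characteristic function of $V$ has modulus at most $e^{-n\chi/2}$. The inequality of Esseen (1968) bounds the probability of an interval of length $\lambda$ by $C\lambda$ times the integral of this modulus over $[-1/\lambda,1/\lambda]$. This proves the first claim.

Let $b(\lambda)=P(|D|\ge\lambda)>0$. By Jensen's inequality,
$$e^{-n\chi(\xi)/2}\le E\big[e^{-nb(\lambda)(1-\cos\xi D)/2}\,\big|\,|D|\ge\lambda\big].$$
The average of $e^{-u(1-\cos x)}$ over an interval of length at least 2 is at most $Cu^{-1/2}$. Therefore $q_n(\lambda)\le C\{nb(\lambda)\}^{-1/2}$. Finally, $P\{b(|D|)\le u\}\le u$, so $E\,b(|D|)^{-1/2}\le2$. ∎

**Proposition 1.** *If $t\le3d/4$ and $a=\min\{t-k+1,\ d-k+2-t\}\ge1$, then $|c_t|\le C\{d^{-1/2}+k/(d\sqrt a)\}$.*

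**Proof.** Since $\varepsilon$ may be replaced by $-\varepsilon$, an upper bound for $c_t$ suffices.

*Step 1: Shifting.* Let $F_i$ be $F$ evaluated at $(U_{i-t+1},\ldots,U_{i-t+d})$, so that $c_t=E[\varepsilon_iI(F_i\ge0)]$ for every $i$. For $\ell\le d-k+2-t$, let $J=\{1,\ldots,\ell\}$, and let $H=\sum_{l=2-k}^{\ell}Y_l$ be the sum over the windows meeting $J$.

For $i\in J$, the only terms of $H$ missing from $F_i$ have $l\le i-t$. These terms, and the term $g$ of $F_i$, involve only sites up to $i-t+k-1\le i-a$. Hence, among the sites of $J$, the difference $F_i-H$ involves only those up to $i-a$.

Take first $\ell=a$, and condition on the variables outside $J$. All the differences $F_i-H$ are then fixed, and Lemma 1 with $\delta=1$ gives
$$a\,c_t\le E\sup_y\sum_{i\in J}\varepsilon_iI(y+F_i-H\ge0)\le C\sqrt a .$$
This proves the proposition when $d<24k$.

Otherwise, let $n$ be the largest power of 2 with $24nk\le d$, and take $\ell=nk>d/48$. The set $J'=\{\ell+k+1,\ldots,4\ell+k\}$ is a union of $n$ triples. Let $T$ be the sum over the windows meeting $J'$. None of these windows meets $J$. All of them occur in each $F_i$, $i\in J$, because $4\ell+2k\le d-t$.

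Let $\mathcal C$ be generated by the variables outside $J\cup J'$. Then $\theta_i=F_i-H-T$ is determined by $\mathcal C$ and $U_1,\ldots,U_{i-a}$. With $R(y)=P(T+y\ge0\mid\mathcal C)$, we have
$$\ell c_t=E\sum_{i\in J}\varepsilon_iR(H+\theta_i).\tag{A.1}$$
Write $q=q_n$. By Lemma 2, $0\le R(y+\lambda)-R(y)\le Cq(\lambda)$.

*Step 2: Scales.* We have $q(\lambda)\ge q(2\lambda)/2$, $q\ge e^{-n/2}$, and $q(\lambda)\to1$ as $\lambda\to\infty$. For $j\ge1$, let $\lambda_j$ be the largest $\lambda\in\{1,2,4,\ldots\}$ with $q(\lambda)\le2^{-j}$, and let $\lambda_j=1$ if there is none. The $\lambda_j$ are nonincreasing and eventually equal to 1, and $q(\lambda_j)>2^{-j-1}$.

Put $[y]_j=\lambda_j\lceil y/\lambda_j\rceil$ and
$$u_{ji}(y)=R([y]_j+\theta_i)-R([y]_{j-1}+\theta_i),$$
where the second term is omitted for $j=1$. Then $u_{ji}(y)=u_{ji}([y]_j)$. Also $|u_{ji}|\le C2^{-j}$, since for $j\ge2$ either $q(\lambda_{j-1})\le2^{1-j}$ or $\lambda_{j-1}=\lambda_j=1$. As $H$ is an integer, $R(H+\theta_i)=\sum_ju_{ji}(H)$. By (A.1), it suffices to show for each $j$ that
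$$E\sum_{i\in J}\varepsilon_iu_{ji}(H)\le Cj^{3/2}2^{-j}\big(\sqrt\ell+k/\sqrt a\big).\tag{A.2}$$

*Step 3: A small set of typical increments.* Fix $j$ and write $\lambda=\lambda_j$. Let $\mu$ be the probability density $\lambda e^{-n\chi/2}/\{2q(\lambda)\}$ on $[-1/\lambda,1/\lambda]$. Since $\int e^{n\chi/2}\mu=1/q(\lambda)$, Jensen's inequality gives $\int\chi\mu\le3j/n$.

Put $\hat\mu(y)=\int\cos(\xi y)\mu(\xi)d\xi$ and $\Lambda=\{y:\hat\mu(y)\ge1/2\}$. The function $\hat\mu$ has Lipschitz constant at most $1/\lambda$, so $\hat\mu\ge1/4$ within distance $\lambda/4$ of $\Lambda$. By Plancherel's identity, $\int\hat\mu^2\le\pi\lambda/q(\lambda)$. A $\lambda$-separated subset of $\Lambda$ therefore has at most $32\pi/q(\lambda)$ points. Consequently,
$$\#\{[z+y]_j:y\in\Lambda\}\le C2^j\quad\text{for every }z.\tag{A.3}$$

Divide $J$ into $n$ blocks, and consider the dyadic intervals obtained by repeatedly halving $J$ down to single blocks. Let $U'$ be an independent copy of $U$. For a dyadic interval $Q$, let $H^Q$ be $H$ with $U$ replaced by $U'$ on $Q$. Call $Q$ *good* if $H-H^Q\in\Lambda$, and *bad* otherwise.

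The Efron–Stein inequality states that $E|Z-EZ|^2\le\frac12\sum_BE|Z-Z^B|^2$ for a function $Z$ of independent arguments, where $Z^B$ has the argument $B$ resampled. Apply it to $e^{\mathrm i\xi H}$ as a function of the blocks of $Q$, given the other variables. If $Q$ has $2^m$ blocks, we get $E[1-\cos\xi(H-H^Q)]\le2^m\chi(\xi)$. Integrating against $\mu$ and using Markov's inequality gives $P(Q\text{ is bad})\le6j2^m/n$. So the expected number of bad intervals of each size is at most $6j$.

Now partition $J$ into its maximal good dyadic intervals and the remaining blocks, all of which are bad.

*Step 4: Good intervals.* For each dyadic $Q$, put
$$M_Q=\max_{y\in\Lambda}\Big|\sum_{i\in Q}\varepsilon_iu_{ji}(H^Q+y)\Big| .$$
A good interval $Q$ contributes at most $M_Q$ to the sum in (A.2). Given $U'$ and the variables outside $Q$, the value $H^Q$ is fixed, and the summands are martingale differences bounded by $C2^{-j}$. By (A.3), the maximum is over at most $C2^j$ martingales. If $Q$ has $2^m$ blocks, the Azuma–Hoeffding inequality and a union bound give $EM_Q^4\le C2^{-4j}(jk2^m)^2$.

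A maximal good interval is either $J$ or has a bad parent. So the expected number of them with $2^m$ blocks is at most $12j$. By Hölder's inequality, their expected total contribution is at most
$$(12j)^{3/4}\Big\{\frac n{2^m}\,C2^{-4j}(jk2^m)^2\Big\}^{1/4}\le Cj^{5/4}2^{-j}\sqrt k\,(n2^m)^{1/4}.$$
The sum of these bounds over $2^m\le n$ is at most $Cj^{5/4}2^{-j}\sqrt\ell$.

*Step 5: Bad blocks.* Split every block $B$ into $\lceil k/a\rceil$ intervals $K$ of at most $a$ sites. Put
$$W_K=\sup_y\Big|\sum_{i\in K}\varepsilon_iu_{ji}(y)\Big|,$$
and let $\mathcal F_K$ be generated by $\mathcal C$ and the variables of $J$ preceding $K$. For $i\in K$, the variable $\theta_i$ is $\mathcal F_K$-measurable. So Lemma 1 gives $E[W_K^2\mid\mathcal F_K]\le Cj4^{-j}|K|$.

Let $m_K=E[W_K\mid\mathcal F_K]$. For each block $B$,
$$\sum_{K\subset B}m_K\le C\sqrt j\,2^{-j}\sqrt{k\lceil k/a\rceil}\le C\sqrt j\,2^{-j}\big(k/\sqrt a+\sqrt k\big).$$
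The variables $W_K-m_K$ are martingale differences. Hence, by the Cauchy–Schwarz inequality,
$$E\sum_{B\text{ bad}}\Big|\sum_{K\subset B}(W_K-m_K)\Big|\le(6j)^{1/2}\Big(\sum_KEW_K^2\Big)^{1/2}\le Cj2^{-j}\sqrt\ell .$$
The expected number of bad blocks is at most $6j$. So these two bounds and Step 4 give (A.2). ∎

**Proposition 2.** *If $0<\tau<1/2$, $k\le\tau d/100$ and $t,t'\in[\tau d,(1-\tau)d]$, then $|c_t-c_{t'}|\le Cd^{-1}\{k\log(d/k)/\tau\}^{1/2}$.*

**Proof.** Let $\ell=\lfloor\tau d/2\rfloor$. Let $Z=(U_{1-k},\ldots,U_{\ell+k})$, which consists of a core of $\ell$ variables and two flanking blocks. Let $H$ be the sum over the windows meeting the core.

Place $Z$ in an i.i.d. string of length $d$ with its core at sites $s+1,\ldots,s+\ell$, where $4k\le s\le d-\ell-4k$. Then $F-H$ does not involve the core. Put $R_s(y)=P(F-H+y\ge0\mid\text{flanks})$. We have $c_{s+i}=E[\varepsilon_iR_s(H)]$ for $1\le i\le\ell$, and so
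$$\ell(c_t-c_{t'})=E\sum_{i=1}^{\ell}\varepsilon_i\{R_{t-i}(H)-R_{t'-i}(H)\}.$$
By Lemma 1, applied given the flanks, it suffices to show that for all such $s>s'$ and all values of the flanks,
$$\sup_y|R_s(y)-R_{s'}(y)|\le C\sqrt{k/d}.\tag{A.4}$$

Couple the two placements as the concatenations
$$\mathbf u=Q_0V_1QV_2ZV_3V_4Q_1,\qquad\mathbf u'=Q_0V_1V_2ZV_3QV_4Q_1 .$$
Here the strings are independent, each $V_m$ has length $k$, $Q$ has length $s-s'$, and $Q_0$ has length $s'-3k\ge k$. Write $\Sigma(\cdot)$ for the sum of $f$ over the windows of a string, and take two further independent blocks $V_0$ and $V_5$. Cancelling common windows shows that $D^*=F(\mathbf u)-F(\mathbf u')$ equals
$$\{\Sigma(V_0V_1QV_2V_5)-\Sigma(V_0V_3QV_4V_5)\}-\{\Sigma(V_0V_1V_2V_5)-\Sigma(V_0V_3V_4V_5)\}.$$
In each pair of braces, replace first $V_1$ by $V_3$ and then $V_2$ by $V_4$. This writes $D^*=D_1+D_2-D_3-D_4$, where each $D_m$ has the law of $D$. Each $D_m$ involves only $V_0,\ldots,V_5$ and the first and last $k-1$ variables of $Q$.

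One of $Q_0$, $Q$, $Q_1$ has length at least $d/6$. It contains $n=\lfloor d/(24k)\rfloor$ disjoint triples that avoid its first and last $k$ sites. Condition on everything outside these triples, which fixes $H$ and the $D_m$.

The indicators of $F(\mathbf u)-H+y\ge0$ and $F(\mathbf u')-H+y\ge0$ differ only if $D^*\ne0$ and $F(\mathbf u)-H+y$ lies between 0 and $D^*$. That interval is covered by intervals of lengths $|D_m|$ with $D_m\neq0$. By Lemma 2, the left side of (A.4) is at most $4C\,E[q_n(|D|);D\ne0]\le Cn^{-1/2}$. ∎

### A.2. Markov sequences

Since the transition probabilities are positive, the law of $(X_l)_{l\ge i+v}$ given $(X_l)_{l\le i}$ is uniformly within $C\rho^v$ of its unconditional law in total variation. The same holds with time reversed. Hence, three stretches separated by gaps of length at least $v$ have a joint law within $C\rho^v$ of the product of their laws. We refer to these standard properties as *mixing*.

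**Reduction to window sums.** Let $F\in\mathcal L_k$. By adding a small positive constant, approximating the coefficients by rationals and rescaling, we can make $f$ and $g$ integer-valued without changing $I(F\ge0)$.

Generate $X_i$ from its $\kappa$ predecessors by the quantile transform of $U_i$, where the $U_i$ are i.i.d. uniform on $[0,1]$. A sufficiently small $U_i$ yields the first letter of $S$ whatever the past. So a run of $\kappa$ small values erases the past, and the stationary chain is realized with $X_i$ a function of $(U_l)_{l\le i}$. Moreover, $X_i$ agrees with a fixed function $\tilde X_i$ of $U_{i-r},\ldots,U_i$ except with probability $C\rho^r$.

Choose $r=\lceil C\log d\rceil\ge\log d$ with $\rho^r\le d^{-2}$. Then $\tilde F=F(\tilde X_1,\ldots,\tilde X_d)$ equals $F$ except with probability $C/d$. It is a window sum of range $k+r$ in the $d+r$ variables $U_{1-r},\ldots,U_d$. Increasing $t$, $k$ and $d$ by $r$ leaves the quantity $a$ of Proposition 1 unchanged.

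Write $E_i$ for conditional expectation given $(U_l)_{l\le i}$. For $v\ge0$, put $\varepsilon_i^{(v)}=(E_i-E_{i-1})\psi_{i+v-w+1}$. This is a martingale difference and a fixed function of $X_{i-w+1},\ldots,X_i$. By mixing, it is bounded by $C\rho^v$.

Let $\tilde\varepsilon_i^{(v)}$ be its conditional expectation given $U_{i-r-w+1},\ldots,U_i$. This is a martingale difference with the same bound, and $E|\tilde\varepsilon^{(v)}_i-\varepsilon^{(v)}_i|\le C\rho^vd^{-2}$. For $k\ge w$ it has, after division by $C\rho^v$, the form required in Section A.1. Telescoping gives, for any $N\ge1$,
$$E[\psi_tI(F\ge0)]=\sum_{v=0}^{N-1}E\big[\tilde\varepsilon^{(v)}_{t+w-1-v}I(\tilde F\ge0)\big]+E\big[(E_{t+w-1-N}\psi_t)I(F\ge0)\big]+O(1/d).\tag{A.5}$$

**A statistic for the lower bounds.** For an interval $K$ of at least $w$ sites, put
$$\Psi_K=\sum_{l\in\mathbb Z}E[\psi_l\mid X_i,\ i\in K].$$
By mixing and the Markov property, this is the sum of the $\psi_l$ whose windows lie in $K$, plus bounded functions of the first $w-1$ and of the last $w-1$ letters of $K$. In particular, $\Psi_{[1,d]}\in\mathcal L_w$ by Fact 1. If $K$ contains the signal, then $E\psi_t\Psi_K=\sigma^2$.

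**Lemma 3.** *Let $\sigma>0$ and $\zeta>0$. Let $\Theta$ be independent of the chain and normal with mean 0 and variance $\zeta^2\sigma^2N$, where $N=|K|$. As $N\to\infty$, uniformly over the intervals $K$ containing the signal,*
$$E[\psi_tI(\Psi_K\ge\Theta)]=\frac{\sigma+o(1)}{\sqrt{2\pi N(1+\zeta^2)}}.$$

**Proof.** Let $\Gamma$ be the distribution function of $\Theta$, and let $m=\lceil\log^2N\rceil$. Absorb the two end terms of $\Psi_K$ into its first and last summands. Let $V$ and $V'$ be the sums of the summands with $|l-t|\le m$ and $|l-t|\le2m$, respectively. By Taylor's theorem,
$$\Gamma(\Psi_K)=\Gamma(\Psi_K-V)+V\,\Gamma'(\Psi_K-V')+O(m^2/N).$$
Multiply by $\psi_t$ and take expectations. By mixing, the first term contributes $o(1/N)$, the second contributes $E[\psi_tV]\,E\Gamma'(\Psi_K-V')+o(1/N)$, and $E\psi_tV\to\sigma^2$. The central limit theorem for Markov chains gives $\sigma\sqrt N\,E\Gamma'(\Psi_K-V')\to\{2\pi(1+\zeta^2)\}^{-1/2}$. ∎

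### A.3. Proofs of the theorems

**Proof of Theorem 1.** The reversed chain satisfies our assumptions. By Fact 1 we may therefore suppose that $a=t-k+1$, so that $t+w-1\le(d+w)/2$.

We may also suppose that $d$ is large. Indeed, only finitely many cases have bounded $d$. In each of them $A(k)\le1$, and if $\sigma>0$, the identity $E\psi_t\Psi_{[1,d]}=\sigma^2$ shows that some threshold for $\Psi_{[1,d]}$ has positive advantage.

*Upper bound.* Use (A.5) with $N=t+w-k$. Since $k-1\ge\kappa$, we have $E_{k-1}\psi_t=E[\psi_t\mid X_1,\ldots,X_{k-1}]$, so the second term on the right is at most $\eta$. Proposition 1 applies to the $v$th summand, with a value of $a$ that is at least $\max(1,a-v)\ge a/(v+1)$. Hence
$$A(k)\le C\sum_{v\ge0}\rho^v\Big\{\frac1{\sqrt d}+\frac{(k+r)\sqrt{v+1}}{d\sqrt a}\Big\}+\eta+\frac Cd .$$
Since $r\le C\sqrt d$, this is the required bound.

*Lower bound.* Functions of one end word give $A(k)\ge\eta$. Lemma 3 with $K=[1,d]$ gives $A(k)\ge cd^{-1/2}$. It remains to show that $A(k)\ge ck/(d\sqrt a)$.

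Let $L=C_0a$, where $C_0$ is a large integer to be fixed below. If $k<\sqrt d$ or $k<2L$, then $k/(d\sqrt a)\le Cd^{-1/2}$ and we are done. So assume that $k\ge\max(\sqrt d,2L)$, and put $h=\lfloor k/2\rfloor$ and $B=\lfloor k/(2L)\rfloor$.

For $0\le v<B$, let $K_{l,v}$ be the interval of $L$ sites ending at $l+k-1-Lv$. It lies in the $k$-word starting at $l$, after the first $h$ letters of that word. Take $\Theta$ as in Lemma 3 with $N=L$ and $\zeta=1$. Let $V(K)=1$ if $\Psi_K\ge\Theta$, and $V(K)=-1$ otherwise. Let $\omega$ be an independent, uniformly random bijection from $S^h$ to $\{1,\ldots,|S|^h\}$. Define
$$F=\sum_{l=1}^{d-k+1}\sum_{v=0}^{B-1}2^{B\omega(X_l,\ldots,X_{l+h-1})+v}\,V(K_{l,v})\,I(K_{l,v}\not\subset[1,k-1]).$$
Without the last indicator, this is a linear function of the $k$-word frequencies. The terms deleted by the indicator depend only on the initial $(k-1)$-word. Thus $F\in\mathcal L_k$ for every value of $(\omega,\Theta)$.

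Except on an event of probability at most $d^2p_*^h$, the $h$-words of the sequence are distinct. The exponents are then distinct, so the largest term determines the sign of $F$. Given such a sequence and $\Theta$, the index $l$ of that term is uniform on $\{1,\ldots,d-k+1\}$. Its index $v$ is $\min\{B-1,\lfloor(l-1)/L\rfloor\}$, so its interval ends at $k+e(l)$, where $e(l)=l-1-Lv$.

Let $\beta(e)=E[\psi_tI(\Psi_K\ge\Theta)]$ for the interval $K$ of $L$ sites ending at $k+e$. Averaging over $(\omega,\Theta)$ in (1.1) gives
$$A(k)\ge\frac1{d-k+1}\sum_{l=1}^{d-k+1}\beta(e(l))-Cd^2p_*^h.\tag{A.6}$$

Since $d-k+1\ge k\ge LB$, each $e\in\{0,\ldots,L-1\}$ occurs exactly $B$ times in this sum, and each larger $e$ occurs at most once. The interval contains the signal whenever $a+w-2\le e\le L-1$. For large $C_0$, Lemma 3 gives $\beta(e)\ge cL^{-1/2}$ for every interval containing the signal. By mixing, the sum of $|\beta(e)|$ over all other $e$ is at most $C$. These last two constants do not depend on $C_0$. So, for $C_0$ large enough,
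$$\sum_l\beta(e(l))\ge B\big\{c(L-a-w)L^{-1/2}-C\big\}\ge cB\sqrt L\ge ck/\sqrt a .$$
Here $k/\sqrt a\ge1$, while the last term of (A.6) is $o(1/d)$ because $k\ge\sqrt d$. This completes the proof. ∎

**Proof of Theorem 2.** Let $\psi$ be any function on $S^w$ with $E\psi_0=0$. Apply (A.5) with $N=r$ at both $t$ and $t'$. By mixing, the second term on the right is $O(1/d)$. Compare the two sums term by term using Proposition 2 with $\tau/2$ in place of $\tau$. Its hypotheses hold when $k_+\le d/C$ with $C$ large. Since $k_+\le k+r\le Ck_+$ and $\sum_v\rho^v<\infty$, we get
$$\sup_{F\in\mathcal L_k}\big|E[(\psi_t-\psi_{t'})I(F\ge0)]\big|\le\frac Cd\sqrt{k_+\log(d/k_+)},\tag{A.7}$$
with $C$ depending on $P$, $\psi$ and $\tau$. The theorem is the case $\psi=\phi-1$. ∎

**Proof of Theorem 3.** The displayed formula is equivalent to $\sqrt{2\pi d}\,A(k)\to\sigma$. Lemma 3 with $K=[1,d]$, followed by $\zeta\to0$, gives $\liminf\sqrt{2\pi d}\,A(k)\ge\sigma$.

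Suppose that $k/d\to0$. Fix a small $\tau>0$, and average (A.7) over the $N=(1-2\tau)d+O(1)$ sites $t'\in[\tau d,(1-\tau)d]$. This gives
$$A(k)\le\frac1NE\Big(\sum_{t'}\psi_{t'}\Big)_++o(d^{-1/2})=\frac{\sigma+o(1)}{\sqrt{2\pi(1-2\tau)d}},$$
by the central limit theorem and uniform integrability. Letting $\tau\to0$ proves sufficiency.

Conversely, suppose that $k\ge\tau d$ along a subsequence. We may take $\tau>0$ so small that $\lim t/d\in(\tau,1-\tau)$. Put $k'=\lfloor\tau d\rfloor$ and $K=[k'-w+1,\ d-k'+w]$, which contains the signal for large $d$. The statistic $\Psi_K$ differs from $\sum_{l=1}^{d-w+1}\psi_l$ by a function of the initial $(k'-1)$-word and a function of the final one. Hence $\Psi_K\in\mathcal L_{k'}\subset\mathcal L_k$. By Lemma 3, $\liminf\sqrt{2\pi d}\,A(k)\ge\sigma/\sqrt{1-2\tau}>\sigma$ along the subsequence. ∎
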